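\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\def\eff{\mathrm{eff}}
\def\eps{\varepsilon}

\title{How Far Can Senn Designs Be Improved?\\ Sharp Trade-offs for Standard Approximate Dose-Escalation Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

In a dose-escalation study with $n$ doses and $n$ cohorts of equal size, cohort $k$ may receive only the placebo and the $k$ lowest doses. Under fixed additive cohort effects, the Senn design is known to be $E$-, $LV$- and $MV$-optimal for comparing the doses with the placebo. In suitable units, it estimates every comparison with variance $4$. We determine how much an approximate design can improve on it while keeping efficiency at least $1-\eps$, where $0<\eps\le1/2$.

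For the $MV$-criterion, the price of an improvement is doubly exponentially small. The variance for dose $n-d$ can be lowered by a fraction of order $\eps^{2^{-d}}$, for all $d\ge1$ at once, and this order is the best possible. For each fixed $v\in(1,4)$, the least possible number of doses with variance above $v$ is $\min\{n,\log_2\log_2(1/\eps)\}+O(1)$. For the $LV$-criterion with $v\in(4/3,4)$, and for the $E$-criterion with $v\in(2,4)$, this number is of order $\min\{n,1/\eps\}$. We also find the limit, as $n\to\infty$, of the least average variance under any prescribed $E$- and $LV$-efficiencies below one.
\bigskip

\emph{Keywords:} dose-escalation studies; Senn designs; approximate designs; efficiency constraints; lower bounds

\section{Introduction}

When a drug is first given to humans, its doses are introduced one at a time, each in a new cohort of volunteers. A low dose can be used again in any later cohort, whereas the highest dose is available only once. If the cohorts differ systematically, this asymmetry limits the precision with which the doses can be compared with the placebo.

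\cite{Bailey09} treated such studies as block designs with a triangular constraint. For the pairwise comparisons, she proposed halving designs, which reuse the earlier doses. \cite{HainesClark} and \cite{Duarte} developed algorithms for optimal designs in this model. \cite{Senn09} drew attention to the latest variance ($LV$), which is the variance of the comparison of each dose with the placebo directly after the cohort that introduces it.

\cite{RosaHarman} proved that, for the comparisons with the placebo, a single design is $E$-, $LV$- and $MV$-optimal among the approximate designs with one cohort per dose. It is the Senn design, which divides every cohort equally between the placebo and the new dose. None of the three criterion values can therefore be improved. However, all three are determined by the bottleneck at the highest dose, and the Senn design estimates every other dose just as poorly.
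\bigskip

We ask what can be gained on the other doses if an efficiency of $1-\eps$ is accepted. This is a constrained optimal design problem in the sense of \cite{CookWong}. We give matching lower bounds and constructions for each criterion; they are summarized in Table \ref{tblSummary}. We are not aware of earlier bounds of this kind for dose escalation.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c|c}
 & gain for dose $n-d$ & range of $v$ & doses left above $v$\\ \hline
$E$ & $(d+\sqrt{d^2+d})\,\eps/2$ & $(2,4)$ & of order $\min\{n,1/\eps\}$\\
$LV$ & $d\sqrt{\eps}/2$ & $(4/3,4)$ & of order $\min\{n,1/\eps\}$\\
$MV$ & $(\eps/4)^{2^{-d}}$ & $(1,4)$ & $\min\{n,\log_2\log_2\frac1\eps\}+O(1)$
\end{tabular}
\caption{Best possible improvements at efficiency $1-\eps$. The second column gives the largest increase of the reciprocal variance, asymptotically as $\eps\to0$ with $1\le d<n$ fixed. The last column gives the least number of doses with variance above a fixed $v$, with constants that depend only on $v$. The Senn design has all variances equal to $4$.}
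\label{tblSummary}
\end{table}

The main results concern the $MV$-criterion. A cohort can help the preceding dose at a cost to its own dose that is only quadratic in the help. The next cohort can repay this cost in the same way, so the cost is squared at every step. We prove that no pattern of reuse does essentially better. With five doses, for example, the variance for the first dose can be reduced by $27\%$, and those for the next three doses reduced as well, at an $MV$-efficiency above $1-4\cdot10^{-13}$.

Repeated squaring is familiar in semidefinite programming from Khachiyan's example (see \cite{PatakiTouzov}) and from the worst-case error bounds of \cite{Sturm}. Here it arises from the escalation constraint itself. The proofs are elementary and do not use those results.

\subsection{Notation}

We write $e_i$ for the $i$-th unit vector, $1_n$ for the vector of $n$ ones, $\lambda_{\min}$ for the smallest eigenvalue, and $z_+=\max\{z,0\}$. The relation $f\sim g$ means that $f/g\to1$. The relation $f\asymp_v g$ means that $f/g$ lies between two positive constants that depend only on $v$. Throughout, $n\ge2$ and $0<\eps\le1/2$.

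\section{The Model}

We work with the standard designs of \cite{Bailey09} and \cite{RosaHarman}. There are $n$ cohorts of $m$ subjects each. The treatments are the placebo $0$ and the doses $1,\ldots,n$. A subject who receives treatment $i$ in cohort $k$ has expected response $\mu+\tau_i+\theta_k$, where all effects are fixed. The responses are uncorrelated, with variance $\sigma^2$.

An approximate design $\xi$ is described by the proportions $x_{ik}=n\xi(i,k)$ of cohort $k$ that receive treatment $i$. They satisfy
$$x_{ik}\ge0,\qquad x_{ik}=0\ \text{ for } i>k,\qquad \sum_{i=0}^k x_{ik}=1 .$$
The \emph{Senn design} has $x_{0k}=x_{kk}=1/2$ for all $k$.

For $u\in\mathbb R^n$, put $u_0=0$ and
\begin{equation}\label{eV}
V_k(u)=\min_{c\in\mathbb R}\sum_{i=0}^k x_{ik}(u_i-c)^2=\sum_{0\le i<j\le k}x_{ik}x_{jk}(u_i-u_j)^2 .
\end{equation}
The information matrix for $\tau_1-\tau_0,\ldots,\tau_n-\tau_0$ is proportional to the matrix $C$ with $C_{ii}=\sum_kx_{ik}(1-x_{ik})$ and $C_{ij}=-\sum_kx_{ik}x_{jk}$ for $i\ne j$. Equivalently, $u^TCu=\sum_kV_k(u)$. In the notation of \cite{RosaHarman}, $C=nN_A(\xi)$.

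The least-squares estimator of $\tau_i-\tau_0$ has variance $v_i\sigma^2/m$, where
\begin{equation}\label{eVar}
1/v_i=\min\{u^TCu : u_i=1\}.
\end{equation}
Thus $v_i=(C^{-1})_{ii}$ if $C$ is nonsingular, and $v_i=\infty$ if the contrast is not estimable. By \eqref{eV} and \eqref{eVar}, $1/v_i$ is a concave function of the design.

The first $k$ cohorts form a design for $k$ doses. We denote its $k\times k$ matrix by $C^{(k)}$ and its variance for dose $k$ by $\ell_k$; this is the $k$-th latest variance.

The Senn design has $C=I_n/4$ and $v_k=\ell_k=4$. In view of its optimality (Theorems 1, 4 and 6 of \cite{RosaHarman}), the efficiencies of a design are
$$\eff_E=4\lambda_{\min}(C),\qquad \eff_{LV}=\frac4{\max_k\ell_k},\qquad \eff_{MV}=\frac4{\max_iv_i},$$
where for $LV$ we take the worst stage. Since $v_i\le\ell_i$ and $1/v_i\ge\lambda_{\min}(C)$, the $MV$-efficiency is at least as large as the other two.

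We call $g_i=1/v_i-1/4$ the \emph{gain} of dose $i$. The highest dose occurs in one cohort only, so $1/v_n\le C_{nn}\le1/4$ and $g_n\le0$. For $\Phi\in\{E,LV,MV\}$, let $\Xi_\Phi(\eps)$ be the set of designs with $\eff_\Phi\ge1-\eps$. For $1\le d<n$ and $v<4$, we study
$$G_\Phi(n,d,\eps)=\sup_{\xi\in\Xi_\Phi(\eps)}g_{n-d},\qquad
K_\Phi(n,v,\eps)=\min_{\xi\in\Xi_\Phi(\eps)}\#\{i:v_i>v\}.$$
The first quantity measures how much one dose can be improved. The second counts the doses that must be left behind when all the others are brought down to variance $v$.

\section{$E$-efficiency}

Under an $E$-efficiency constraint, the gain of a given dose is proportional to the loss of efficiency.

\begin{theorem}\label{tE}
\textup{(a)} $G_E(n,d,\eps)\le(d+\sqrt{d^2+d})\,\eps/2$. For fixed $n$ and $d$, the ratio of the two sides tends to $1$ as $\eps\to0$.

\textup{(b)} If $2<v<4$, then $K_E(n,v,\eps)\asymp_v\min\{n,1/\eps\}$.
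\end{theorem}

All theorems are proved in the appendix.

The construction for part (b) is used repeatedly. Fix $a,p\in(0,1/2]$ and integers $L,R\ge1$ and $D\ge0$. For $k\ge1$, put $w_k=\min\{1,(n-D-k)_+/R\}$ and
$$a_k=\tfrac12-w_k(\tfrac12-a),\qquad p_k=\tfrac12-w_k(\tfrac12-p),\qquad q_k=1-a_k-p_k .$$
The \emph{spread design} with these parameters has
$$x_{kk}=p_k,\qquad x_{ik}=q_k/L\quad\text{for }\max\{1,k-L\}\le i<k,$$
and gives the rest of cohort $k$, a proportion of at least $a_k$, to the placebo. The even sharing among earlier doses is borrowed from the uniform halving designs of \cite{Bailey09}. Here it is restricted to a window of $L$ doses, and it fades out over $R$ cohorts, so that the cohorts $k\ge n-D$ are those of the Senn design.

\section{$LV$-efficiency}

An $LV$-efficiency constraint allows a much larger gain for a single dose. The number of doses that must be left behind is nevertheless of the same order as before.

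\begin{theorem}\label{tLV}
\textup{(a)} $G_{LV}(n,d,\eps)\le d\sqrt\eps/2+d^2\eps$. For fixed $n$ and $d$, $G_{LV}(n,d,\eps)\sim d\sqrt\eps/2$ as $\eps\to0$.

\textup{(b)} If $4/3<v<4$, then $K_{LV}(n,v,\eps)\asymp_v\min\{n,1/\eps\}$.
\end{theorem}

\section{$MV$-efficiency}

\subsection{The Price of Prescribed Gains}

Let $b_1=0$ and $b_2,\ldots,b_n\in[0,1/4]$. A \emph{cascade design} has
$$x_{kk}=\tfrac12,\qquad x_{0k}=\tfrac12-b_k,\qquad x_{k-1,k}=b_k\ \ (k\ge2),$$
and all other proportions zero. It is a halving design in which only the preceding dose is reused.

Suppose that gains $\gamma=(\gamma_1,\ldots,\gamma_{n-1})$ are required for the lower doses. The least loss that this forces on the highest dose is
$$\Delta(\gamma)=\inf\{-g_n : g_i\ge\gamma_i\text{ for all }i<n\},$$
where the infimum is over all designs. We show that it is governed by the polynomial
$$P(\gamma)=\Big(\cdots\big((\gamma_1^2+\gamma_2)^2+\gamma_3\big)^2+\cdots+\gamma_{n-1}\Big)^2 .$$
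Formally, $P(\gamma)=s_{n-1}(\gamma)^2$, where $s_0(\gamma)=0$ and $s_k(\gamma)=\gamma_k+s_{k-1}(\gamma)^2$.

\begin{theorem}\label{tPrice}
Let $0\le\gamma_i\le\Gamma\le1/30$ for all $i<n$, and let $\Lambda=(1+12\Gamma)^2$. Then
$$P(\gamma/\Lambda)\le\Delta(\gamma)\le P(\Lambda\gamma).$$
Moreover, some cascade design has $g_i\ge\gamma_i$ for all $i<n$ and $-g_n\le P(\Lambda\gamma)$.
\end{theorem}

The factor $\Lambda$ does not depend on $n$, and it tends to $1$ as $\Gamma\to0$. Thus, for small gains, cascade designs are optimal up to a vanishing relative change in the required gains, whatever the number of doses.

\begin{example}\label{exCascade}
Consider the design in Table \ref{tblCascade}. Lemma \ref{lCascade} in the appendix, with $\beta=1/8$, gives
$$v_1\le32/11<2.91,\qquad v_2<4,\qquad v_3<4,\qquad \eff_{MV}>1-1.1\cdot10^{-6}.$$
If a fifth dose is added with $b_5=3\cdot10^{-7}$, then also $v_4<4$, and the efficiency exceeds $1-4\cdot10^{-13}$.
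\end{example}

\begin{table}[h]
\centering
\begin{tabular}{c|cccc}
$i\backslash k$&1&2&3&4\\ \hline
0&0.5&0.375&0.48&0.4995\\
1&0.5&0.125&0&0\\
2&0&0.5&0.02&0\\
3&0&0&0.5&0.0005\\
4&0&0&0&0.5
\end{tabular}
\caption{A cascade design for four doses. The entries are the proportions $x_{ik}$ of cohort $k$ that receive treatment $i$.}
\label{tblCascade}
\end{table}

\subsection{Gains at a Given Efficiency}

The next result does not require the gains to be small. It shows that one design is, up to an absolute constant, the best for all the lower doses simultaneously.

\begin{theorem}\label{tMV}
\textup{(a)} Every design in $\Xi_{MV}(\eps)$ satisfies
$$v_{n-d}\ge4\big(1-16\,\eps^{2^{-d}}\big),\qquad d=1,\ldots,n-1.$$

\textup{(b)} The cascade design with $b_{n-d+1}=\eps^{2^{-d}}/4$, $d=1,\ldots,n-1$, belongs to $\Xi_{MV}(\eps)$ and satisfies
$$v_{n-d}\le4\big(1-\tfrac17\,\eps^{2^{-d}}\big),\qquad d=1,\ldots,n-1.$$

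\textup{(c)} For fixed $n$ and $d$, $G_{MV}(n,d,\eps)\sim(\eps/4)^{2^{-d}}$ as $\eps\to0$.
\end{theorem}

The quantity $\eps^{2^{-d}}$ ceases to be small when $d$ reaches $\log_2\log_2(1/\eps)$. A bounded number of doses further down, the variance can already be as close to $1$ as we wish.

\begin{theorem}\label{tCount}
For every $v\in(1,4)$ there is a constant $c(v)$ such that, for all $n$ and $\eps$,
$$\Big|K_{MV}(n,v,\eps)-\min\big\{n,\log_2\log_2(1/\eps)\big\}\Big|\le c(v).$$
The design that gives the upper bound can be chosen so that $v_i\le4$ for all $i<n$.
\end{theorem}

\subsection{Interpretation of $MV$-optimality for Dose Escalation}

The Senn design is the only $MV$-optimal design; see the remark after Lemma \ref{lBasic}. This uniqueness is extremely weak. The design of Theorem \ref{tMV}(b) differs from the Senn design by $\eps^{2^{1-n}}/4$ in the proportion $x_{12}$. An algorithm that stops at a certified $MV$-efficiency therefore needs at least of order $2^n$ correct digits before the certificate guarantees that its output is close to the Senn design. The same design, with a small $\eps$, shows that the Senn design minimizes no convex combination of the maximum and the average variance that gives the average a positive weight.

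No design has average variance below $1$ (Theorem \ref{tJoint} with $a=p=0$). If $\log_2\log_2(1/\eps_n)=o(n)$, then Theorem \ref{tCount} gives designs in $\Xi_{MV}(\eps_n)$ whose average variance tends to $1$. For instance, a sequence of designs can have $MV$-efficiency at least $1-2^{-n}$ and be asymptotically $A$-optimal, with a quarter of the average variance of the Senn design in the limit.

\section{Joint $E$- and $LV$-efficiency}

The $E$-criterion forces a minimal average share of the placebo, and the $LV$-criterion forces a minimal share of the new dose. For a large number of doses, these are the only obstacles to a small average variance $\bar v=n^{-1}\sum_iv_i$.

\begin{theorem}\label{tJoint}
Let $a,p\in[0,1/2]$. Every design with
\begin{equation}\label{eJoint}
\eff_E\ge4a(1-a)\quad\text{and}\quad\eff_{LV}\ge4p(1-p)
\end{equation}
satisfies
$$\frac1n\sum_{i=1}^n\frac1{v_i}\le1-a-p^2,\qquad\text{and hence}\qquad\bar v\ge\frac1{1-a-p^2}.$$
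If $a,p<1/2$, then the infimum of $\bar v$ under \eqref{eJoint} tends to $1/(1-a-p^2)$ as $n\to\infty$.
\end{theorem}

If efficiency $1-\eps$ is required for $E$ alone, for $LV$ alone, or for both, the limits are, respectively,
$$\frac2{1+\sqrt\eps},\qquad\frac4{3+2\sqrt\eps-\eps},\qquad\frac4{1+4\sqrt\eps-\eps}.$$
As $\eps\to0$, they tend to $2$, $4/3$ and $4$. Hence near-optimality for both criteria rules out a substantial improvement of the average variance, uniformly in $n$, although neither criterion does so alone.

Theorem \ref{tJoint} also shows that at most $vn(1-a-p^2)$ doses have $v_i\le v$. Consequently, the thresholds $2$, $4/3$ and $1$ in Theorems \ref{tE}, \ref{tLV} and \ref{tCount} cannot be lowered. For $v$ below the threshold and a small fixed $\eps$, the number $K_\Phi(n,v,\eps)$ grows linearly with $n$.

\section{Discussion}

The three optimality properties of the Senn design differ greatly in strength. Its $MV$-optimality protects only about $\log_2\log_2(1/\eps)$ doses against competitors of efficiency $1-\eps$. Its $E$- and $LV$-optimality each protect of order $1/\eps$ doses. The last two together protect the average variance for any number of doses. This gives a quantitative reason to value the simultaneous optimality found by \cite{RosaHarman}.

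The theorems concern approximate designs, and proportions as small as those in Example \ref{exCascade} cannot be realized in small cohorts. The lower bounds on the variances apply to exact designs as they stand. The cascade also has an exact version. For even $m\ge4$, take $b_n=1/m$ and $b_k=\lfloor m\sqrt{b_{k+1}}/2\rfloor/m$ for $k=n-1,\ldots,2$. By Lemma \ref{lCascade}, this design improves every dose except the highest, and its $MV$-efficiency is at least $1-16/(3m^2)$.

We have not treated extended designs, which have an additional cohort, or random cohort effects. Note also that the gains come from later cohorts, so they are fully realized only if the study is completed.

\section*{Appendix}

We write $\delta=\eps/4$, and we denote by $h_i=\sum_{k>i}x_{ik}$ the total reuse of dose $i$. All lower bounds on the variances are obtained by choosing a vector $u$ and, where needed, a centre $c$ in \eqref{eV} for each cohort.

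\begin{lemma}\label{lBasic}
Every design satisfies $g_i\le h_i$ for all $i$, and
\begin{equation}\label{ePair}
x_{ik}^2\le(1+4h_i)(h_k-g_k),\qquad1\le i<k\le n.
\end{equation}
Let $S_i=\sum_{k>i}\sqrt{h_k-g_k}$ for $0\le i\le n$. Then $S_{n-1}^2=-g_n$ and, for $1\le i\le n$,
\begin{align}
g_i+(S_{i-1}-S_i)^2&\le S_i(1+4S_i),\label{eRec}\\
1-v_i/4&\le4S_i.\label{eRel}
\end{align}
\end{lemma}

\begin{proof}
The first claim follows from $1/v_i\le C_{ii}\le1/4+h_i$.

For \eqref{ePair}, take $u=e_k+ze_i$ with $z\in\mathbb R$. The centre $1/2$ gives $V_k(u)\le1/4+x_{ik}(z^2-z)$. Cohort $i$ does not contain dose $k$, so the centre $z/2$ gives $V_i(u)\le z^2/4$. For any other cohort $l$, the centre $0$ gives $V_l(u)\le x_{kl}+z^2x_{il}$. Summing and using \eqref{eVar}, we obtain
$$g_k\le h_k-zx_{ik}+z^2(1/4+h_i).$$
Minimizing over $z$ proves \eqref{ePair}.

Take square roots in \eqref{ePair} and sum over $k>i$. This gives $h_i\le S_i\sqrt{1+4h_i}$. For any $h,S\ge0$,
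\begin{equation}\label{eQuad}
h\le S\sqrt{1+4h}\quad\Longrightarrow\quad h\le2S^2+S\sqrt{1+4S^2}\le S(1+4S).
\end{equation}
The left-hand side of \eqref{eRec} equals $h_i$, so \eqref{eRec} follows. Next, $v_i\ge4/(1+4h_i)$ gives
$$1-\frac{v_i}4\le\frac{4h_i}{1+4h_i}\le\frac{4h_i}{\sqrt{1+4h_i}}\le4S_i.$$
Finally, $S_{n-1}^2=-g_n$ because $h_n=0$.
\end{proof}

If all $g_i\ge0$, then $S_n=0$ and \eqref{eRec} give successively $S_{n-1}=\cdots=S_0=0$. Hence no dose is reused, and $g_i\ge0$ forces $x_{ii}=1/2$. This proves that the Senn design is the only $MV$-optimal design.
\bigskip

For the constructions we need two general estimates. First, keeping only the pairs in \eqref{eV} that contain the placebo gives
\begin{equation}\label{eDiag}
u^TC^{(k)}u\ge\sum_{i=1}^ku_i^2\sum_{l=i}^kx_{0l}x_{il}.
\end{equation}
In particular, all $C^{(k)}$ are positive definite if $x_{0i}x_{ii}>0$ for all $i$, as is the case in our constructions.

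Second, let $p=x_{kk}\in(0,1)$, $y=(x_{1k},\ldots,x_{k-1,k})^T/(1-p)$ and $u'=(u_1,\ldots,u_{k-1})^T$. Separating dose $k$ from the rest of its cohort, we have
\begin{equation}\label{eSplit}
V_k(u)=p(1-p)(u_k-y^Tu')^2+(1-p)\Big(\sum_{i=1}^{k-1}y_iu_i^2-(y^Tu')^2\Big),
\end{equation}
where both terms are non-negative. Thus $u^TC^{(k)}u\ge p(1-p)(u_k-y^Tu')^2+u'^TC^{(k-1)}u'$. If $C^{(k-1)}$ is positive definite, the Cauchy--Schwarz inequality applied to $u_k=(u_k-y^Tu')+y^Tu'$ yields
\begin{equation}\label{eLatest}
\ell_k\le\frac1{p(1-p)}+y^T\big(C^{(k-1)}\big)^{-1}y.
\end{equation}
For $k=1$ the last term is absent. For two active treatments, the corresponding exact variance appears in the work of \cite{Bofill} on platform trials.

\begin{lemma}\label{lCascade}
Consider a cascade design with all $b_k\le\beta\le1/4$, and put $b_{n+1}=0$. Then
$$g_k\ge b_{k+1}(1-2b_{k+1})-\frac{b_k^2}{1-4\beta^2},\qquad k=1,\ldots,n.$$
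In particular, $g_n\ge-4b_n^2/3$, and $g_k\ge b_{k+1}/6$ whenever $4b_k^2\le b_{k+1}$.
\end{lemma}

\begin{proof}
We have $\ell_1=4$, and \eqref{eLatest} gives $\ell_k\le4(1+b_k^2\ell_{k-1})$ for $k\ge2$. By induction, $\ell_k\le4/(1-4\beta^2)$ for all $k$. Using $1/(1+z)\ge1-z$, we get
$$\frac1{\ell_k}\ge\frac14-\frac{b_k^2}{1-4\beta^2}.$$
Let $u_k=1$. The first $k$ cohorts contribute at least $1/\ell_k$ to $u^TCu$. If $k<n$, the second term of \eqref{eSplit} shows that cohort $k+1$ contributes at least $b_{k+1}(1-2b_{k+1})$. This proves the main inequality. The other two follow with $\beta=1/4$.
\end{proof}

\begin{lemma}\label{lSpread}
A spread design has the following properties.
\begin{itemize}
\item[(i)] $\eff_E\ge4a(1-a)-2L/R$ and $\eff_{LV}\ge4p(1-p)-1/(aL)$.
\item[(ii)] $1/v_i\ge1-a-p^2-2/(apL)$ for $i\le n-D-R-L$.
\item[(iii)] $v_i\le1/(ap)$ and $g_i\ge-L/R-2/(apL)$ for all $i$.
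\item[(iv)] $g_i\ge0$ for $i\ge n-D$.
\end{itemize}
\end{lemma}

\begin{proof}
The sequence $q_k=w_k(1-a-p)$ is non-increasing, changes by at most $1/R$ in each step, and vanishes for $k\ge n$. Therefore $r_i:=\sum_kx_{ik}=p_i+L^{-1}\sum_{j=1}^Lq_{i+j}$ satisfies
\begin{equation}\label{eRepl}
1-a_i-L/R\le r_i\le1-a_i .
\end{equation}
For $i\le n-D-R-L$, we have $r_i=1-a$ and $p_i=p$.

Since $x_{0k}\ge a_k\ge a_i$ for $k\ge i$, and $a\le a_i\le1/2$, inequality \eqref{eDiag} gives
$$\lambda_{\min}(C)\ge\min_ia_ir_i\ge a(1-a)-L/(2R).$$
It also gives $\lambda_{\min}(C^{(k)})\ge ap$ for every $k$, and so $v_i\le1/(ap)$. The vector $y$ in \eqref{eLatest} has at most $L$ non-zero entries, each at most $1/L$. Hence $\ell_k\le1/(p(1-p))+1/(apL)$ and
$$\frac4{\ell_k}\ge4p(1-p)-\frac{4p(1-p)^2}{aL}\ge4p(1-p)-\frac1{aL}.$$
This proves (i).

We have $C_{ii}\ge r_i-p_i^2-1/L$. For $i<j$, we have $|C_{ij}|=\sum_{k\ge j}x_{ik}x_{jk}\le r_j/L\le1/L$. Also $\sum_{j\ne i}|C_{ij}|\le r_i\le1$, so that $\sum_{j\ne i}C_{ij}^2\le1/L$. Now $1/v_i$ is the Schur complement of the submatrix of $C$ without row and column $i$, and the eigenvalues of this submatrix are at least $ap$. Therefore
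$$\frac1{v_i}\ge C_{ii}-\frac1{apL}\ge r_i-p_i^2-\frac2{apL}.$$
This proves (ii). Together with \eqref{eRepl} and $1-a_i-p_i^2\ge1/4$, it also proves (iii). Finally, $V_i(u)=u_i^2/4$ for $i\ge n-D$, which gives (iv).
\end{proof}

\begin{proof}[Proof of Theorem \ref{tE}]
(a) Let $i=n-d$ and $\xi\in\Xi_E(\eps)$. Take $u_j=0$ for $j<i$, $u_i=z$, and $u_j=1$ for $j>i$. The cohorts before $i$ contribute nothing. With the centre $z/2$ in cohort $i$ and the centre $1/2$ in the later cohorts, we obtain
$$(1/4-\delta)(d+z^2)\le u^TCu\le(d+z^2)/4+h_i(z^2-z).$$
Thus $(h_i+\delta)z^2-h_iz+\delta d\ge0$ for all $z$, and so $h_i^2\le4\delta d(h_i+\delta)$. It follows that $g_i\le h_i\le2\delta(d+\sqrt{d^2+d})$.

For the converse, start from the Senn design and, in each of the last $d$ cohorts, move a proportion $b<1/2$ from the placebo to dose $i$. The only entries of $C$ that change are $C_{ii}=1/4+db(1-b)$ and $C_{ik}=C_{ki}=-b/2$ for $k>i$. Taking Schur complements, we find that
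\begin{equation}\label{eStar}
g_i=db(1-2b),
\end{equation}
and that $\lambda_{\min}(C)\ge1/4-\delta$ if and only if $\delta(\delta+db(1-b))\ge db^2/4$. Put $b=c\delta/d$, where $0<c<2(d+\sqrt{d^2+d})$ is fixed. Then $c^2<4d(1+c)$, so the condition holds for small $\delta$. Moreover $g_i\sim c\delta$, which completes the proof of (a).

(b) Let $\gamma=1/v-1/4>0$. By (a), $g_{n-d}\le(d+1/4)\eps$, so $v_{n-d}>v$ whenever $d<\gamma/\eps-1/4$. Since always $v_n>v$,
$$K_E\ge\min\big\{n,\max\{1,\gamma/\eps-1/4\}\big\}\ge\min\{n,\gamma/(2\eps)\}.$$

For the upper bound, choose $p$ and $L$, depending only on $v$, such that $1/2-p^2-4/(pL)\ge1/v$. By Lemma \ref{lSpread}, the spread design with $a=1/2$, $D=0$ and $R=\lceil2L/\eps\rceil$ belongs to $\Xi_E(\eps)$, and at most $\min\{n,R+L\}$ of its variances exceed $v$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tLV}]
(a) Let $i=n-d$, $k>i$ and $\xi\in\Xi_{LV}(\eps)$. In the design formed by the first $k$ cohorts, dose $k$ is not reused and has gain at least $-\delta$, while the reuse of dose $i$ is at most $h_i$. Hence \eqref{ePair} gives $x_{ik}^2\le(1+4h_i)\delta$. Summing the square roots over $k$ gives $h_i\le d\sqrt\delta\sqrt{1+4h_i}$. By \eqref{eQuad}, $g_i\le h_i\le d\sqrt\delta+4d^2\delta$, which is the stated bound.

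For the converse, use the design that led to \eqref{eStar}, with $b=\sqrt\eps/2$. Cohort $i$ is unchanged, so $((C^{(k-1)})^{-1})_{ii}\le4$ for $k>i$. By \eqref{eLatest}, all $\ell_k\le4+16b^2=4(1+\eps)$. The design therefore belongs to $\Xi_{LV}(\eps)$, and $g_i\sim d\sqrt\eps/2$.

(b) Let $\gamma=1/v-1/4$ and $\xi\in\Xi_{LV}(\eps)$. Let $T$ consist of the $M$ highest doses, where $1\le M\le n$. For $k\in T$, put $f_k=\sum_{i\in T,\,i<k}x_{ik}$. In the design formed by the first $k$ cohorts, take $u_k=1$, $u_i=z$ for $i\in T$ with $i<k$, and $u_i=0$ otherwise. Use the centre $1/2$ in cohort $k$ and the centre $z/2$ in the earlier cohorts with index in $T$. The remaining cohorts contribute nothing, so
$$\frac14-\delta\le\frac1{\ell_k}\le\frac14+f_k(z^2-z)+\frac{M-1}4z^2\le\frac14-f_kz+Mz^2 .$$
The choice $z=f_k/(2M)$ gives $f_k\le\sqrt{\eps M}$. Consequently,
$$\sum_{i\in T}h_i=\sum_{k\in T}f_k\le M\sqrt{\eps M}.$$
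A dose with $v_i\le v$ has $h_i\ge\gamma$. If $M\le\gamma^2/(4\eps)$, at most half of the doses in $T$ can have this property. Together with $v_n>v$, this yields
$$K_{LV}\ge\max\Big\{1,\ \tfrac12\min\big\{n,\lfloor\gamma^2/(4\eps)\rfloor\big\}\Big\},$$
which is of the required order.

For the upper bound, choose $a$ and $L_0$, depending only on $v$, such that $3/4-a-4/(aL_0)\ge1/v$. By Lemma \ref{lSpread}, the spread design with $p=1/2$, $D=0$, $R=1$ and $L=\max\{L_0,\lceil1/(a\eps)\rceil\}$ belongs to $\Xi_{LV}(\eps)$, and at most $\min\{n,L+1\}$ of its variances exceed $v$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tPrice}]
We use the following fact, which is immediate by induction. If all entries of a vector $\gamma'$ lie in $[0,B]$ with $B\le1/4$, then $s_k(\gamma')\le2B$ for all $k$.

For the lower bound, let $\lambda=1+12\Gamma$ and $t_k=\lambda s_k(\gamma/\lambda^2)$. Then
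$$t_0=0,\qquad\lambda t_k=\gamma_k+t_{k-1}^2,\qquad t_k\le2\Gamma .$$
Consider any design with $g_i\ge\gamma_i$ for all $i<n$. We claim that $S_k\ge t_k$ for $0\le k<n$. This is trivial for $k=0$. If $S_{k-1}\ge t_{k-1}$, then
$$(S_{k-1}-S_k)^2\ge2t_{k-1}(S_{k-1}-S_k)-t_{k-1}^2\ge t_{k-1}^2-2t_{k-1}S_k .$$
Substituting this into \eqref{eRec} gives
$$\lambda t_k\le S_k(1+4S_k+2t_{k-1}).$$
If $S_k<t_k$, the right-hand side is at most $S_k(1+12\Gamma)<\lambda t_k$, a contradiction. The claim follows, and $-g_n=S_{n-1}^2\ge t_{n-1}^2\ge P(\gamma/\Lambda)$.

For the upper bound, let $\kappa=1+6\Gamma\le6/5$, and take the cascade design with $b_{k+1}=\kappa^{-2}s_k(\kappa^3\gamma)$ for $0\le k<n$. Then $b_{k+1}=\kappa\gamma_k+\kappa^2b_k^2$ for $1\le k<n$. Since $\kappa^3\Gamma<1/4$, all $b_k$ are at most $\beta:=2\kappa\Gamma<1/4$. The inequality $4\kappa^2\le6$ implies
$$1-4\beta^2\ge1-2\beta\ge1/\kappa .$$
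Lemma \ref{lCascade} now gives $g_k\ge b_{k+1}/\kappa-\kappa b_k^2=\gamma_k$ for $k<n$, and
$$-g_n\le\kappa b_n^2\le P(\kappa^3\gamma)\le P(\Lambda\gamma).$$
The last step holds because $(1+6\Gamma)^3\le(1+12\Gamma)^2$ for $\Gamma\le1/30$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tMV}]
(a) For a design in $\Xi_{MV}(\eps)$, all $g_k\ge-\delta$. Lemma \ref{lBasic} gives
\begin{equation}\label{eDown}
S_{n-1}\le\sqrt\delta,\qquad S_{k-1}\le S_k+\sqrt{S_k+4S_k^2+\delta}.
\end{equation}
Put $z_d=4\eps^{2^{-d}}$. This sequence is increasing, and it satisfies $z_d^2\ge\delta$ and $z_{d+1}=2\sqrt{z_d}$. We show by induction that $S_{n-d}\le z_d$ as long as $z_d<1/4$. This holds for $d=1$. If $S_{n-d}\le z_d<1/4$, then
$$S_{n-d-1}\le z_d+\sqrt{z_d+5z_d^2}=\sqrt{z_d}\,\big(\sqrt{z_d}+\sqrt{1+5z_d}\big)\le2\sqrt{z_d}=z_{d+1}.$$
By \eqref{eRel}, $v_{n-d}\ge4(1-4z_d)$ if $z_d<1/4$. For $z_d\ge1/4$, this bound is trivial.

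(b) The design satisfies $4b_k^2\le b_{k+1}\le1/4$ for $k<n$. Lemma \ref{lCascade} gives
\begin{equation}\label{eCascGain}
g_n\ge-\eps/12,\qquad g_{n-d}\ge\eps^{2^{-d}}/24\quad(1\le d<n).
\end{equation}
Hence the design belongs to $\Xi_{MV}(\eps)$. With $z=\eps^{2^{-d}}\le1$, we obtain $v_{n-d}\le4/(1+z/6)\le4(1-z/7)$.

(c) For fixed $d$, iterating \eqref{eDown} gives $S_{n-d}\le(1+o(1))\delta^{2^{-d}}$. By \eqref{eRec}, the same bound holds for $g_{n-d}$. Conversely, fix $c\in(0,1)$ and apply Theorem \ref{tPrice} with $\gamma_{n-d}=\Gamma=c\delta^{2^{-d}}$ and all other $\gamma_i=0$. For small $\eps$, we have $P(\Lambda\gamma)=(\Lambda c)^{2^d}\delta\le\delta$. The resulting design is thus in $\Xi_{MV}(\eps)$ and has $g_{n-d}\ge c\delta^{2^{-d}}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tCount}]
Write $X=\log_2\log_2(1/\eps)\ge0$. We always have $v_n>v$. By Theorem \ref{tMV}(a), also $v_{n-d}>v$ whenever $16\eps^{2^{-d}}<1-v/4$, that is, whenever
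$$d<X-c_0,\qquad\text{where } c_0=\log_2\log_2\frac{64}{4-v}>0.$$
Hence $K_{MV}\ge\min\{n,X\}-c_0$.

For the upper bound, choose $\alpha\in(0,1)$ with $1-\alpha>1/v$. Then choose $a=p$ small, $L$ large and $R$ large, in this order, so that $\eta:=L/R+2/(apL)$ satisfies
$$\eta\le\alpha/48\qquad\text{and}\qquad(1-\alpha)(1-a-p^2-\eta)\ge1/v.$$
These choices depend only on $v$. Let $\xi_1$ be the spread design with these parameters and $D=\lceil X\rceil$. Let $\xi_2$ be the design of Theorem \ref{tMV}(b), and put $\xi=(1-\alpha)\xi_1+\alpha\xi_2$. By concavity,
$$g_i(\xi)\ge(1-\alpha)g_i(\xi_1)+\alpha g_i(\xi_2).$$

Lemma \ref{lSpread}(iv) and \eqref{eCascGain} give $g_n(\xi)\ge-\delta$, and $g_i(\xi)\ge0$ for $n-D\le i<n$. For $i=n-d<n-D$, we have $\eps^{2^{-d}}\ge1/2$. Lemma \ref{lSpread}(iii) and \eqref{eCascGain} then give $g_i(\xi)\ge-\eta+\alpha/48\ge0$. Thus $\xi\in\Xi_{MV}(\eps)$, and $v_i(\xi)\le4$ for all $i<n$.

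Finally, for $i\le n-D-R-L$, Lemma \ref{lSpread}(ii) gives $1/v_i(\xi)\ge(1-\alpha)/v_i(\xi_1)\ge1/v$. Therefore $K_{MV}\le\min\{n,X\}+1+R+L$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tJoint}]
Assume \eqref{eJoint}, and let $\bar x_0=n^{-1}\sum_kx_{0k}$. By the concavity of $z(1-z)$,
$$a(1-a)\le\frac1n1_n^TC1_n=\frac1n\sum_kx_{0k}(1-x_{0k})\le\bar x_0(1-\bar x_0),$$
so $\bar x_0\ge a$. Similarly, $p(1-p)\le1/\ell_k\le x_{kk}(1-x_{kk})$, so $x_{kk}\ge p$ for all $k$. It follows that
$$\sum_i\frac1{v_i}\le\mathrm{tr}(C)\le\sum_k(1-x_{0k}-x_{kk}^2)\le n(1-a-p^2).$$
The bound on $\bar v$ follows from the inequality between the arithmetic and harmonic means.

Now let $a<a'<1/2$ and $p<p'<1/2$. For all sufficiently large $L$, Lemma \ref{lSpread}(i) shows that the spread design with parameters $a'$, $p'$, $L$, $R=L^2$ and $D=0$ satisfies \eqref{eJoint} for every $n$. Part (ii) of the lemma applies to all but at most $R+L$ doses, and by (iii) the remaining doses have variance at most $1/(a'p')$. Hence, for these designs,
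$$\limsup_{n\to\infty}\bar v\le\Big(1-a'-p'^2-\frac2{a'p'L}\Big)^{-1}.$$
Letting $L\to\infty$, and then $a'\downarrow a$ and $p'\downarrow p$, completes the proof.
\end{proof}

\end{document}
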